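# Capacity of Diffusion-Based Molecular Timing Channels with Finite-State Particle Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diffusion-based molecular timing (DBMT) channel, $M$ particles are released together once per time slot, and each dissipates at a fixed age. This work asks how much capacity is available when the lifetime is instead produced by a chemical pathway with $n$ states, modeled as a Markov chain. No guard interval is imposed, and the slot length and reaction rates may be tuned freely to $M$. Let $c$ be the scale of the Lévy propagation time. It is shown that the capacity is $O(\sqrt n\,(\ln M)^3/c)$ nats per second for all $n$ and all $M\ge2$. A ring of reactions attains this order for large $M$ whenever $n\le M^{1-\delta}$, with $\delta>0$ fixed. For fixed $n$ and $M\to\infty$, pathways that satisfy detailed balance or have no cycle longer than four gain nothing, to leading order, over first-order decay. Their best capacity is asymptotic to $(\ln M)^3/(9\sqrt3\,\pi c)$, which first-order decay attains at rate $(\ln M)^2/(18c)$. A five-state ring has a strictly larger leading constant. Finally, pathways without cycles have capacity $O(((\ln M)^3+\sqrt n\,(\ln M)^{5/2})/c)$ for $n\le M$.

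## I. Introduction

In molecular timing communication, a message determines when particles are released, and the receiver infers it from their arrival times. Under free diffusion the propagation time has a Lévy distribution, whose heavy tail makes each transmission interfere with many later ones. Degrading the particles reduces this interference, but it also removes part of the signal.

Farsad, Murin, Eckford, and Goldsmith [1] defined the capacity per second of the DBMT channel by giving every particle the same deterministic lifetime and inserting a guard interval of that length. For $M$ particles per release they proved an upper bound linear in $M$. Their lower bounds, optimized numerically over the lifetime, grow polylogarithmically. They motivated the finite lifetime by chemical degradation, and left random lifetimes, such as exponential ones, for future work.

A particle that dissipates at an exact age carries a perfect clock, which no finite network of first-order reactions provides. We therefore ask: *if a particle has $n$ chemical states, which degradation pathway gives the largest capacity, and how large is it?*

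Other work on timing channels treats drift [2], identical particles with finite mean propagation time [3], scaling in time and in the number of particles [4], and detection from order statistics [5]. Degradation has been studied for concentration-based signaling in [6]–[8]. To our knowledge, capacity has not been optimized over degradation pathways. The obvious candidate is a cascade of $n$ equal steps. It gives the least variable lifetime, by a theorem of Aldous and Shepp [9], and multistep degradation has been studied as a way to reduce timing noise in gene expression [10].

We keep the signaling format of [1], replace the deterministic lifetime by an $n$-state pathway with unconstrained rates, and let the code decide whether to leave a guard interval. There are three main findings.

1. **The best capacity has order $\sqrt n(\ln M)^3/c$**, for large $M$ and $n\le M^{1-\delta}$ (Theorem 3). This order is attained by a ring in which the particle can dissipate only on completing a lap. When $n\to\infty$ in this range, cascades fall short by an unbounded factor (Theorem 4).
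2. **First-order decay is asymptotically optimal in a wide class**, for fixed $n$ and $M\to\infty$ (Theorem 5). The class contains all pathways with detailed balance and all pathways without a cycle longer than four. We find the exact leading constant and a decay rate that attains it. At this rate a fraction $M^{-1/3}$ of the particles arrive.
3. **Five states are necessary and sufficient to improve that leading constant** (Theorem 6).

The cube of the logarithm comes from an attenuation that is exponential in the square root of frequency, as in a coaxial cable [11]. The dependence on the pathway comes from its oscillating modes. Dmitriev and Dynkin [12] and Kellogg and Stephens [13] bounded how weakly one mode of a Markov chain can be damped, and thermodynamic refinements appear in [14], [15]. Baumann and Linnhoff-Popien [16] recently bounded the sharpness of several modes at once in terms of the number of states. Their result is the closest to our Lemma 2. Our converse needs a statement about *approximate* eigenvectors, because the rate matrix can be far from normal and its size can grow with $M$. We prove one by adapting the spreading property of spectral embeddings of Lee, Oveis Gharan, and Trevisan [17]. Our codes use classical naturally sampled pulse-position modulation [18] with a cyclic prefix.

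Section II gives the model, and Section III bounds the capacity of a given pathway. Section IV proves the square-root law. Section V treats first-order decay and the five-state threshold. Section VI evaluates the constants, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Notation

Information is measured in nats, $M\ge2$, and $L=\ln M$. We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes a positive constant that may change from line to line. It is absolute unless stated otherwise. For $\operatorname{Re}z\ge0$, let

$$u(z)=\operatorname{Re}\sqrt{2z}=(\operatorname{Re}z+|z|)^{1/2}.$$

### B. Molecular Timing Channel with Chemical Degradation

**Definition 1 (Pathway).** An $n$-state *pathway* is a continuous-time Markov chain on $\{1,\dots,n\}$ with initial distribution $\alpha$, conversion rates $q_{xy}$ for $x\ne y$, and dissipation rates $d_x$. Every state is reachable, and dissipation is eventually certain. Let $A_{xy}=-q_{xy}$ and $A_{xx}=d_x+\sum_{y\ne x}q_{xy}$, so that $A\mathbf 1=\mathbf d$. The probability of surviving to age $t$ is

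$$S(t)=\alpha e^{-tA}\mathbf 1 .$$

This formula extends $S$ to an entire function. The case $n=1$ is first-order decay. The channel is specified by four assumptions.

**A1)** Time is divided into slots of length $\tau$, and the medium is initially empty. In slot $k$ the transmitter releases $M$ particles together, at a time $T_k\in[(k-1)\tau,k\tau)$ of its choice.

**A2)** The propagation time to the absorbing receiver has the Lévy density $f(t)=\sqrt{c/(2\pi t^3)}\,e^{-c/(2t)}$ for $t>0$, with distribution function $F$.

**A3)** Each particle follows the pathway from its release, and is received if it reaches the receiver before dissipating. All propagation times and lifetimes are mutually independent and independent of the input.

**A4)** The receiver shares the transmitter's clock and observes the exact arrival times. It sees neither the slot in which a particle was released nor its chemical state.

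We rescale time so that $c=1$. To restore $c$, divide every capacity and every reaction rate by $c$. The Laplace transform of $f$ is then $e^{-\sqrt{2s}}$. Define the impulse response, the frequency response, and the arrival probability by

$$g=fS,\qquad \hat g(\omega)=\int_0^\infty g(t)e^{-i\omega t}dt,\qquad p=\hat g(0),$$

with $g(t)=0$ for $t\le0$. Given the input, the mean arrival rate is $\mu(t)=M\sum_k g(t-T_k)$.

### C. Capacity Formulation

**Definition 2 (Code).** A $(K,R,\tau)$ code maps each of $\lceil e^{K\tau R}\rceil$ equally likely messages to release times $X=(T_1,\dots,T_K)$. Its decoder observes the set $Y$ of arrival times in $[0,K\tau]$.

**Definition 3 (Capacity).** $\mathsf C_M(S,\tau)$ is the supremum of the rates $R$ for which there are $(K,R,\tau)$ codes with error probability tending to zero as $K\to\infty$. Let $\mathsf C_M(S)=\sup_\tau\mathsf C_M(S,\tau)$. Let $\mathsf C_{M,n}$ be the supremum of $\mathsf C_M(S)$ over all pathways with at most $n$ states.

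*Remark 1.* The model of [1] is obtained by taking $S$ to be a step function and forbidding releases in a final part of each slot as long as the lifetime. As in [1], the slot length and the lifetime may be chosen as functions of $M$.

### D. Cascades and Rings

A pathway is a *cascade* if the directed graph of its positive conversion rates has no cycle. Branching is allowed.

**Definition 4 (Ring).** Let $\kappa,\varrho>0$, $r=\kappa+\varrho$, and $\theta=(\varrho/r)^n$. In the ring $\mathcal R(n,\kappa,\varrho)$, a particle starts in state 1 and visits states $1,\dots,n$ in order, leaving each at rate $r$. On leaving state $n$, it returns to state 1 with probability $\theta$ and dissipates otherwise.

This lifetime is known as a feedback Erlang distribution [19]. For $n=1$ it is exponential with rate $\kappa$.

**Lemma 1.** *For the ring $\mathcal R(n,\kappa,\varrho)$, with $\zeta=e^{2\pi i/n}$,*

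$$\hat g(\omega)=\sum_{j=0}^{n-1}w_je^{-\sqrt{2(z_j+i\omega)}},\qquad z_j=\kappa+\varrho(1-\zeta^j),\qquad w_j=\frac{(1-\theta)\varrho\,\zeta^j}{n\theta z_j}.\tag{1}$$

*Moreover, $e^{-\kappa t}\le S(t)\le e^{-\kappa t}/\theta$, and hence $e^{-\sqrt{2\kappa}}\le p\le e^{-\sqrt{2\kappa}}/\theta$.*

*Proof:* The lifetime has Laplace transform $(1-\theta)/((1+s/r)^n-\theta)$, with simple poles at the points $-z_j$. Partial fractions give $S(t)=\sum_jw_je^{-z_jt}$, and (1) follows. If $N_t$ is Poisson with mean $rt$, then $S(t)=\mathbb E\,\theta^{\lfloor N_t/n\rfloor}$ and $\mathbb E\,\theta^{N_t/n}=e^{-\kappa t}$. This gives the inequalities. ∎

## III. Bounds on the Capacity for a Given Pathway

This section bounds the capacity in terms of $\hat g$, from above in Theorem 1 and from below in Theorem 2. Both bounds hold for the exact particle channel with its full memory.

### A. An Upper Bound

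**Theorem 1.** *For every pathway and every $\tau>0$,*

$$\mathsf C_M(S,\tau)\le 4L/\tau+C.\tag{2}$$

*Let $0<\epsilon\le1$ and $\mu_*\ge0$. If $\mu(t)\ge\mu_*$ on $[1,K\tau]$ for every $K$ and every input, then*

$$\mathsf C_M(S,\tau)\le\frac{1+\epsilon}{2\pi}\int_0^\infty\ln\Big(1+\frac{2M^2\omega^2|\hat g(\omega)|^2}{\epsilon(1+\mu_*)}\Big)d\omega+C.\tag{3}$$

*Proof:* Let $T=K\tau$. By Fano's inequality it suffices to bound $I(X;Y)/T$ as $T\to\infty$, uniformly over input distributions. Let $Z$ be an observation of $\mu$ on $[0,T]$ in independent white Gaussian noise of two-sided spectral density $N_0=\epsilon(1+\mu_*)/2$. Then

$$I(X;Y)\le I(X;Z)+I(X;Y|Z).$$

We first bound the second term. The hazard rate of reception of one particle satisfies

$$h(t)=\frac{g(t)}{1-\int_0^tg}\le h_*:=\sup_t\frac{f(t)}{1-F(t)}<\infty .$$

Given $X$, and in the filtration that records which particles have been received, $Y$ has intensity $\lambda_t$ equal to the sum of $h(t-T_k)$ over the particles not yet received. The summands are independent. Hence $\lambda_t$ has mean $\mu(t)$ and variance at most $h_*\mu(t)$.

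Compare $Y$ with a Poisson process of intensity $\nu(t)=1+\mathbb E[\mu(t)|Z]$. The likelihood ratio formula for point processes [20, Ch. VI], Jensen's inequality, and $\ln x\le x-1$ give

$$
\begin{aligned}
I(X;Y|Z)&\le\mathbb E\int_0^T\Big(\lambda_t\ln\frac{\lambda_t}{\nu}-\lambda_t+\nu\Big)dt\le\mathbb E\int_0^T\frac{(\lambda_t-\nu)^2}{\nu}dt\\
&\le\mathbb E\int_0^T\frac{h_*\mu+(\mu-\nu)^2}{\nu}dt\le(h_*+1)T+\mathbb E\int_0^T\frac{\operatorname{Var}(\mu(t)|Z)}{\nu(t)}dt .
\end{aligned}
$$

The part of the last integral over $[0,1]$ is bounded independently of $T$. Elsewhere $\nu\ge1+\mu_*$. By Duncan's theorem [21], the integrated causal mean-square error in estimating $\mu$ from $Z$ equals $2N_0I(X;Z)$. The noncausal error is no larger, so

$$I(X;Y)\le(1+\epsilon)I(X;Z)+(h_*+1)T+o(T).\tag{4}$$

Let $\beta$ be the indicator function of $\bigcup_k[(k-1)\tau,T_k)$. Then

$$\mu(t)=M\sum_kg(t-(k-1)\tau)-M(g'*\beta)(t).$$

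The first term is known to the receiver. Thus $Z$ is the output of a Gaussian channel with filter $Mg'\in L^1\cap L^2$ and input power at most one. By the water-filling theorem [22, Sec. 8.5],

$$\limsup_{T\to\infty}\frac{I(X;Z)}T\le\sup_{\mathcal P}\frac1{2\pi}\int_0^\infty\ln\Big(1+\frac{\mathcal P(\omega)M^2\omega^2|\hat g(\omega)|^2}{N_0}\Big)d\omega,$$

where $\mathcal P\ge0$ and $\int_0^\infty\mathcal P\le\pi$. Now (3) follows from (4) and $\ln(1+ab)\le\ln(1+a)+b$.

For (2), take $\epsilon=1$ and $\mu_*=0$. Round each $T_k$ down to a multiple of $\tau/M^2$, obtaining an input $\tilde X$ with mean arrival rate $\tilde\mu$. Rounding changes $\beta$ on a set of measure at most $T/M^2$. Therefore

$$I(X;Z)\le H(\tilde X)+\frac{\mathbb E\|\mu-\tilde\mu\|_2^2}{2N_0}\le2KL+T\|g'\|_1^2 .$$

Since $\|g'\|_1\le\|f'\|_1+\|f\|_\infty$, (4) gives (2). ∎

### B. A Lower Bound

**Theorem 2.** *Let $M$ exceed an absolute constant. Suppose that $S(1)\le M^{-4}$, $p\ge1/M$, and $1\le W\le M$. Put $P=\lceil L\rceil$ and $\omega_j=2\pi j/P$. Then*

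$$\mathsf C_M(S)\ge\frac{1-5/L}{P}\sum_{0<\omega_j\le W}\ln^+\frac{M\omega_j^2|\hat g(\omega_j)|^2}{pW^2L^6}-1.\tag{5}$$

*Proof:* See Appendix A. ∎

**Corollary 1.** *Fix $n$, $0<\kappa<1/2$, and $\varrho>0$, and let $z_j$ be as in (1). The rings $\mathcal R(n,\kappa L^2,\varrho L^2)$ satisfy*

$$\liminf_{M\to\infty}\frac{\mathsf C_M(S)}{L^3}\ge\frac1{2\pi}\int_0^\infty\Big(1+\sqrt{2\kappa}-2\min_ju(z_j+iv)\Big)^+dv.\tag{6}$$

*Proof:* The weights $w_j$ are nonzero and do not depend on $M$. The functions $v\mapsto u(z_j+iv)$ are real-analytic. They are distinct, because the location and value of the minimum determine $z_j$. So on a bounded interval one of them is strictly smallest at each point outside a finite set. Locally uniformly outside that set, (1) gives

$$L^{-1}\ln|\hat g(L^2v)|\to-\min_ju(z_j+iv).$$

Lemma 1 also gives $L^{-1}\ln p\to-\sqrt{2\kappa}$ and the hypotheses of Theorem 2. Take $W=v_0L^2$, with $v_0$ beyond the support of the integrand in (6). Discard the terms of (5) for which $\omega_j/L^2$ is near zero or near the finite set. The remaining terms form a Riemann sum, and shrinking the discarded neighborhoods gives (6). ∎

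## IV. The Capacity of the DBMT Channel with $n$-State Degradation

Theorem 3 determines the order of $\mathsf C_{M,n}$ jointly in $M$ and $n$. Theorem 4 gives a smaller upper bound for cascades.

### A. The Square-Root Law

Let $\gamma=\alpha A^{-1}$, so that $\gamma_x>0$ is the mean total time spent in state $x$. Equip $\mathbb C^n$ with the inner product $\langle v,w\rangle=\sum_x\gamma_xv_x\bar w_x$. Using the associated operator norm, define for $\omega>0$

$$\sigma(\omega)=\min\big\{\omega,\ \|(A+i\omega)^{-1}\|^{-1}\big\}.$$

A small value of $\sigma(\omega)$ means that $\omega$ is low or that the pathway resonates at $\omega$. The next two lemmas show that there are few such frequencies, and that all others are strongly attenuated.

**Lemma 2.** *For every $n$-state pathway and every $s>0$, the set $\{\omega>0:\sigma(\omega)\le s\}$ has Lebesgue measure at most $Cs\sqrt n$.*

*Proof:* See Appendix B. ∎

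**Lemma 3.** *For every pathway and every $\omega>0$, we have $\omega|\hat g(\omega)|\le Ce^{-\sqrt{\sigma(\omega)}/2}$.*

*Proof:* See Appendix C. ∎

**Theorem 3.** *For all $n\ge1$ and $M\ge2$,*

$$\mathsf C_{M,n}\le C\sqrt n\,(\ln M)^3 .$$

*For each $\delta\in(0,1)$ there is an $M_\delta$ such that, for all $M\ge M_\delta$ and $1\le n\le M^{1-\delta}$, a ring with at most $n$ states satisfies*

$$\mathsf C_M(S)\ge\frac{\sqrt n}{2000}\Big(\ln\frac Mn\Big)^3\ge\frac{\delta^3}{2000}\sqrt n\,(\ln M)^3 .$$

*Proof:* For the upper bound, use (3) with $\epsilon=1$ and $\mu_*=0$. By Lemma 3 the integrand is at most $\ln(1+CM^2e^{-\sqrt{\sigma(\omega)}})$, a decreasing function of $\sigma(\omega)$. Integrating over its level sets with Lemma 2 gives

$$\mathsf C_M(S)\le C\sqrt n\int_0^\infty\ln\big(1+CM^2e^{-\sqrt s}\big)ds+C\le C\sqrt nL^3 .$$

For the lower bound, first let $n\ge100$. Put $\Lambda=\ln(M/n)\ge\delta L$, and take the ring $\mathcal R(n,\Lambda^2/18,n\Lambda^2/(2\pi))$. In (1) we then have $z_j=\Lambda^2y_j$, where

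$$y_j=\frac1{18}+\frac n{2\pi}(1-\zeta^j),\qquad 1+\frac\pi9\le\frac1\theta\le2,\qquad|w_j|=\frac{1/\theta-1}{2\pi|y_j|}\ge\frac1{18|y_j|}.$$

Let $1\le j\le\sqrt n/10$ and $|v-j|\le0.1$. Taylor bounds for the sine and cosine give $\operatorname{Re}y_j\le0.087$ and $|\operatorname{Im}y_j+j|\le0.001$. Hence

$$|y_j+iv|\le0.134,\qquad u(y_j+iv)\le0.48,\qquad |y_j|\le2v .$$

If the index $m$ is at cyclic distance $d\ge1$ from $j$, then $2d/\pi\le|y_m-y_j|\le d$. It follows that $|y_m+iv|\ge d/2$, and so $u(y_m+iv)\ge0.7\sqrt d$. Since $|y_m|\ge1/18$, we also have $|w_m/w_j|\le1+18d$.

At $\omega=\Lambda^2v$, the terms of (1) with $m\ne j$ therefore have total modulus at most

$$2\sum_{d\ge1}(1+18d)e^{-\Lambda(0.7\sqrt d-0.48)}$$

times that of term $j$. This factor is below $1/2$ for large $M$, uniformly in $n$. Thus $\omega|\hat g(\omega)|\ge\Lambda^2e^{-0.48\Lambda}/72$.

Apply Theorem 2 with $W=\Lambda^2\sqrt n$. By Lemma 1 its hypotheses hold for large $M$, and $p\le2e^{-\Lambda/3}$. At the frequencies just considered, the ratio in (5) is at least

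$$\frac{e^{(1+1/3-0.96)\Lambda}}{CL^6}\ge e^{\Lambda/3}.$$

These frequencies fill $\lfloor\sqrt n/10\rfloor\ge\sqrt n/20$ disjoint intervals of length $\Lambda^2/5$. Hence $\mathsf C_M(S)\ge(1-o(1))\sqrt n\Lambda^3/(600\pi)$, uniformly in $n$, and $600\pi<2000$.

For $n<100$, use Corollary 1 with one state and $\kappa=1/18$. By the elementary integral (10) below, the right side of (6) equals $1/(9\sqrt3\pi)>10/2000$. ∎

*Remark 2.* The ring opens on the order of $\sqrt n$ passbands. Each has width of order $L^2$ and carries on the order of $L$ nats per degree of freedom.

### B. Cascades

We use two facts about complex time here and in Appendix D. Let $0\le\eta\le1$ and $\omega>0$. If $S$ is bounded in the sector between the positive axis and the ray $\{(1-i\eta)t:t>0\}$, rotating the contour onto that ray gives

$$|\hat g(\omega)|\le\int_0^\infty\frac{|S((1-i\eta)t)|}{\sqrt{2\pi t^3}}\exp\Big(-\frac1{2t(1+\eta^2)}-\eta\omega t\Big)dt.\tag{7}$$

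The arcs contribute nothing, since in the sector $f(z)$ vanishes at zero and is $O(|z|^{-3/2})$ at infinity. Also, for entire functions $a,b$ and $\chi=1-i\eta$,

$$(a*b)(\chi t)=\chi\int_0^ta(\chi s)\,b(\chi(t-s))\,ds.\tag{8}$$

**Theorem 4.** *Every cascade with $n\le M$ states satisfies $\mathsf C_M(S)\le C(L^3+\sqrt n\,L^{5/2})$.*

*Proof:* Summing over the paths of the cascade writes $S$ as a nonnegative combination of convolutions of at most $n$ real exponentials. By (8), $|S((1-i\eta)t)|\le(1+\eta^2)^{n/2}S(t)$. Choose $\eta=\min\{1,\sqrt{L/n}\}$, so that this is at most $\sqrt M$. Then (7) gives

$$|\hat g(\omega)|\le\sqrt{2M}\,e^{-\sqrt{\eta\omega}}.$$

Insert this in (3) with $\epsilon=1$ and $\mu_*=0$, and substitute $v=\eta\omega$. Since $\eta^{-2}\le2M$, the result is at most $CL^3/\eta$. ∎

For large $M$ and $n\le M^{1-\delta}$, the best ring thus exceeds every cascade by a factor of order at least $\min\{\sqrt n,\sqrt{\ln M}\}$. This includes the cascade with the least variable lifetime.

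## V. First-Order Decay and the Five-State Threshold

We now fix $n$ and study the leading constant. Theorem 5 determines it for a class of pathways whose oscillations are strongly damped. Theorem 6 gives the smallest number of states that does better.

### A. Overdamped Pathways

**Definition 5 (Overdamped Pathway).** For a principal submatrix $B$ of $A$, let $\kappa(B)$ be the smallest real part of its eigenvalues. We call the pathway *overdamped* if every eigenvalue $z$ of every principal submatrix $B$ satisfies

$$|\operatorname{Im}z|\le\operatorname{Re}z-\kappa(B).$$

Two families of pathways are overdamped.

- *Pathways with detailed balance*, meaning that $b_xq_{xy}=b_yq_{yx}$ for some positive numbers $b_x$. Every $B$ is then similar to a real symmetric matrix.
- *Pathways with no simple directed cycle longer than four.* Kellogg and Stephens [13] proved the following for a nonnegative matrix with Perron root $\rho$ and longest simple cycle $m$. Its eigenvalues $\lambda$ are real if $m\le2$, and otherwise satisfy $\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/m)\le\rho$. Apply this to $rI-B$ with $r$ large.

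The second family contains all cascades and all pathways with $n\le4$.

First-order decay with arrival probability $e^{-\ell}$ has rate $\ell^2/2$, and its response has modulus $e^{-u(\ell^2/2+i\omega)}$. An overdamped pathway with the same arrival probability cannot do much better, however widely its rates are spread.

**Lemma 4.** *For each $n$ and $\epsilon\in(0,1)$ there is a constant $C_{n,\epsilon}$ such that every overdamped pathway with at most $n$ states and $p=e^{-\ell}$ satisfies*

$$|\hat g(\omega)|\le C_{n,\epsilon}\,e^{-(1-\epsilon)u(\ell^2/2+i\omega)},\qquad\omega>0.$$

*Proof:* See Appendix D. ∎

For $a\ge0$, define

$$\Gamma(a)=\frac{\big[(1-a)^+(1+3a)\big]^{3/2}}{24\pi}.\tag{9}$$

Its maximum is $\Gamma(1/3)=1/(9\sqrt3\pi)$. The equation $u(a^2/2+iv)=y$ has solution $v=y\sqrt{y^2-a^2}$ for $y\ge a$. Integrating over level sets therefore gives

$$\frac1{2\pi}\int_0^\infty\big(1+a-2u(a^2/2+iv)\big)^+dv=\frac1\pi\int_a^{\max\{a,(1+a)/2\}}y\sqrt{y^2-a^2}\,dy=\Gamma(a).\tag{10}$$

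**Theorem 5.** *Fix $n$ and let $M\to\infty$. Uniformly over overdamped pathways with at most $n$ states,*

$$\mathsf C_M(S)\le\big(\Gamma(\ell/L)+o(1)\big)L^3,\qquad\ell=\ln(1/p).\tag{11}$$

*For fixed $a\in(0,1)$, first-order decay at rate $a^2L^2/2$ has $\mathsf C_M(S)=(\Gamma(a)+o(1))L^3$. In particular, the supremum of $\mathsf C_M(S)$ over these pathways is*

$$(1+o(1))\frac{(\ln M)^3}{9\sqrt3\,\pi},$$

*and first-order decay at rate $(\ln M)^2/18$ attains it asymptotically.*

*Proof:* The lower bound for first-order decay is Corollary 1 with one state, together with (10). It remains to prove (11). Fix $\epsilon\le1/4$, and let constants depend on $n$ and $\epsilon$. Write $u=u(\ell^2/2+i\omega)$, and note that $\max\{\ell^2,\omega\}\le u^2\le\ell^2+\omega$.

If $\tau\ge L^{-3/2}$, then (2) gives $\mathsf C_M(S,\tau)=O(L^{5/2})$. If $\ell\ge2L$, then $2(1-\epsilon)u\ge2L+\sqrt\omega/2$, so Lemma 4 and (3) with $\mu_*=0$ give $\mathsf C_M(S,\tau)=O(1)$.

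Now let $\tau<L^{-3/2}$ and $\ell<2L$. We first bound the arrival rate from below. Since $S$ is nonincreasing, $\int_0^1g\ge F(1)p$. Hence $g(t_1)\ge F(1)p\ge F(1)M^{-2}$ for some $t_1\in(0,1]$. As $g\le f$, this forces $t_1\ge1/(5L)$ for large $M$.

On $[t_1-2\tau,t_1]$ we have $S\ge S(t_1)$ and $(\ln f)'(t)\le1/(2t^2)=O(L^2)$. Thus $g\ge pe^{-O(\sqrt L)}$ on that interval. For $t\in[1,K\tau]$, the interval $[t-t_1,t-t_1+2\tau]$ contains a whole slot, and hence a release time. We may therefore take $\mu_*=e^{L-\ell-O(\sqrt L)}$.

By Lemma 4, the integrand in (3) is now at most

$$\ln\Big(1+\omega^2e^{L+\ell-2(1-\epsilon)u+O(\sqrt L)}\Big).$$

For $\omega>16L^2$ this is at most $\omega^2e^{-\sqrt\omega/2}$. For $\omega\le16L^2$ we have $u\le5L$, so it is at most $(L+\ell-2u)^++10\epsilon L+O(\sqrt L)$. Substituting $\omega=L^2v$ and using (10),

$$\mathsf C_M(S,\tau)\le(1+\epsilon)\big(\Gamma(\ell/L)+26\epsilon\big)L^3+O(L^{5/2}).$$

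Letting $M\to\infty$ and then $\epsilon\to0$ proves (11). ∎

### B. The Five-State Ring

**Theorem 6.** *For $n\le4$,*

$$\lim_{M\to\infty}\frac{\mathsf C_{M,n}}{(\ln M)^3}=\frac1{9\sqrt3\,\pi}.$$

*For every $n\ge5$, the limit inferior is strictly larger.*

*Proof:* The first claim follows from Theorem 5. For the second, apply Corollary 1 with five states and $\kappa=1/18$. The mode $z_0=\kappa$ alone gives the value $\Gamma(1/3)$ in (6). Its passband ends at $v_*=4\sqrt3/18$, where $|\kappa+iv_*|=7/18$ and $u(\kappa+iv_*)=2/3$. For the mode $z_1=\kappa+\varrho(1-e^{2\pi i/5})$,

$$\frac{\partial}{\partial\varrho}\,u(z_1+iv_*)^2\Big|_{\varrho=0}=\frac87\Big(1-\cos\frac{2\pi}5\Big)-\frac{4\sqrt3}7\sin\frac{2\pi}5<-0.15 .$$

So $u(z_1+iv_*)<2/3$ for some small fixed $\varrho>0$. The integrand in (6) is then everywhere at least that of $z_0$ alone, and strictly larger near $v_*$. ∎

## VI. Numerical Results

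Table I evaluates (9), the leading constant for first-order decay with arrival probability $M^{-a}$.

**Table I.** The constant $\Gamma(a)$.

| $a$ | 0.1 | 0.2 | 1/3 | 0.5 | 2/3 | 0.9 |
|---|---|---|---|---|---|---|
| $\Gamma(a)$ | 0.0168 | 0.0192 | 0.0204 | 0.0185 | 0.0133 | 0.0030 |

The maximum exceeds $\Gamma(0)$ by the factor $8/(3\sqrt3)\approx1.54$. Moderate decay helps because it mainly removes slow particles, which add counting noise but carry little high-frequency signal.

For the glucose example of [1], with $c=0.083$ s, and for $M=10^6$, the rate $(\ln M)^2/(18c)$ corresponds to a mean lifetime of about 8 ms. One percent of the particles then arrive. These figures only evaluate the asymptotic formulas. The error terms in our proofs decay slowly, so the figures do not establish optimality at this value of $M$.

## VII. Conclusions and Future Work

We studied the DBMT channel when the particle lifetime comes from an $n$-state pathway with freely chosen rates. For large $M$ and $n\le M^{1-\delta}$, the best capacity has order $\sqrt n(\ln M)^3/c$, and rings attain this order. For fixed $n$, improving the leading constant of first-order decay requires both a violation of detailed balance and a cycle of at least five states. A five-state ring suffices.

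The constants in Theorem 3 are far apart, and the exact leading constant for $n\ge5$ remains open. We have not shown that Theorem 4 is tight for growing $n$. Our large rings use irreversible reactions with rates of order $n(\ln M)^2/c$, so it would also be useful to find the capacity under limits on reaction speed or free energy.

## Appendix A: Proof of Theorem 2

Let $\tau=1/\lceil WL\rceil$, $N=P/\tau$, $J=\lfloor WP/(2\pi)\rfloor$, and $V=2MNp$. Then $L^2\le N\le CML^2$, $J\le N$, and $V\ge2L^2$.

### A. Modulation

Consider a trigonometric polynomial

$$\phi(t)=2\operatorname{Re}\sum_{j=1}^J\xi_je^{i\omega_jt},\qquad\|\phi\|_\infty\le\tau/4.\tag{12}$$

Bernstein's inequalities for frequencies at most $W$ state that $\|\phi'\|_\infty\le W\|\phi\|_\infty$ and $|\phi(t+iy)|\le e^{W|y|}\|\phi\|_\infty$. In particular $t+\phi(t)$ is strictly increasing. Let $t_k$ solve $t_k+\phi(t_k)=(k-\frac12)\tau$. Then $t_k$ lies in slot $k$, and $t_{k+N}=t_k+P$. Poisson summation in the variable $t+\phi(t)$ gives, for $1\le j\le J$,

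$$\sum_{k=1}^Ne^{-i\omega_jt_k}=\sum_{m\in\mathbb Z}\frac{(-1)^m}\tau\int_0^P(1+\phi'(t))\,e^{2\pi im(t+\phi(t))/\tau}e^{-i\omega_jt}dt .$$

The term $m=0$ equals $iN\omega_j\xi_j$. For $m\ne0$, use periodicity to shift the contour by $i\operatorname{sgn}(m)/W$. On the new contour $|\phi|\le\tau$ and $|\phi'|\le1$, so the term has modulus at most $2eNe^{-2\pi|m|(L-1)}$. Thus

$$\sum_{k=1}^Ne^{-i\omega_jt_k}=iN\omega_j\xi_j+O(NM^{-6}).\tag{13}$$

### B. Signal Set

Let $b=\tau/(L\sqrt J)$ and $\Delta_j=4L\sqrt V/(MN\omega_j|\hat g(\omega_j)|)$. Choose $\xi_j$ among the points of $\Delta_j(\mathbb Z+i\mathbb Z)$ whose real and imaginary parts lie in $[-b,b]$. If $\hat g(\omega_j)=0$, take $\xi_j=0$. There is always at least one choice, and for large $M$ the number of choices is at least

$$\frac{b^2}{\Delta_j^2}=\frac{M\omega_j^2|\hat g(\omega_j)|^2\,\tau P}{32L^4Jp}\ge\frac{M\omega_j^2|\hat g(\omega_j)|^2}{pW^2L^6}.$$

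For independent uniform choices, Hoeffding's inequality gives $\Pr\{|\phi(t)|>\tau/8\}\le2e^{-L^2/1024}$ at each $t$. So with probability at least $1/2$ we have $|\phi|\le\tau/8$ at all $N$ slot boundaries in a period. In that case $\|\phi\|_\infty\le\tau/8+W\tau\|\phi\|_\infty$, which implies (12).

Use the vectors $\xi$ that satisfy (12) as an alphabet. If $\Sigma$ denotes the sum in (5), the alphabet has size $Q\ge e^{\Sigma}/2$.

### C. Decoding

To send a letter, release at the times $t_k$ in a block $[-1,P)$. Successive blocks are placed end to end. For each block the receiver computes $Y_j=\sum_ye^{-i\omega_jy}$, summing over the arrival times $y\in[0,P)$.

Call a particle *late* if it is received at age at least 1. Let $Y_j^0$ be the same sum without late particles. It involves only particles of the current block. By periodicity,

$$\mathbb EY_j^0=M\int_0^1g(t)e^{-i\omega_jt}dt\ \sum_{k=1}^Ne^{-i\omega_jt_k}.$$

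By (13) and $\int_1^\infty g\le M^{-4}$, this is within 1 of $iMN\omega_j\hat g(\omega_j)\xi_j$.

The variable $Y_j^0$ is a sum of independent terms of modulus at most one, with total second moment at most $V$. Since $V\ge2L^2$, Bernstein's concentration inequality, applied to the real and imaginary parts, gives

$$\Pr\{|Y_j^0-\mathbb EY_j^0|>L\sqrt V\}\le4e^{-L^2/6}.$$

The possible values of $iMN\omega_j\hat g(\omega_j)\xi_j$ are at least $4L\sqrt V$ apart. Rounding therefore recovers the letter unless one of these $J$ deviations occurs or a late particle arrives in the block.

### D. Error Probability Analysis

Charge each block one unit if it has a deviation, and one unit for each late particle that it releases. The total charge bounds the number of wrong letters. Given the codeword, the charges are independent and bounded, with means at most

$$4Je^{-L^2/6}+2NM^{-3}\le1/L .$$

By Chebyshev's inequality, the fraction of wrong letters is below $2/L$ with probability tending to one as the number of blocks grows, uniformly over codewords.

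The Gilbert–Varshamov bound supplies codes with relative distance at least $4/L$ and at least $(1-4/L)\ln Q-\ln2$ nats per letter. These codes correct the errors. Dividing by the block length $P+1$ gives (5). ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal E(v,w)=\langle Av,w\rangle+\langle v,Aw\rangle$. Expanding and using $\gamma A=\alpha$ gives

$$\mathcal E(v,v)=\sum_{x\ne y}\gamma_xq_{xy}|v_x-v_y|^2+\sum_x(\gamma_xd_x+\alpha_x)|v_x|^2\ge0.\tag{14}$$

Dividing all rates by $s$ multiplies $\gamma$ by a scalar and does not change the operator norm. So we may take $s=1$.

Let $\Omega\ge10^4$. Suppose that $\omega_1,\dots,\omega_N\in[\Omega,2\Omega]$ are at mutual distances at least 1, and that $\sigma(\omega_j)\le1$ for all $j$. We will prove that

$$N\Omega\le19000\,n.\tag{15}$$

Applied to a maximal such family, this shows that the set in the lemma meets $[\Omega,2\Omega]$ in measure at most $38000\,n/\Omega$. Summing over $\Omega=2^l10^4\sqrt n$ for $l\ge0$, and adding the interval $(0,10^4\sqrt n]$, then proves the lemma.

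Choose unit vectors $v_j$ such that $e_j=(A+i\omega_j)v_j$ has norm at most one. Map the states into Euclidean $\mathbb C^N$ by $\Phi(x)=(v_j(x))_{j\le N}$, and let $\Phi=0$ after dissipation. Then $\sum_x\gamma_x|\Phi(x)|^2=N$. For $\Phi(x)\ne0$, let

$$\mathcal B_x=\{y:|\Phi(y)-\Phi(x)|\le|\Phi(x)|/2\}.$$

We bound the sizes of these sets from above and from below.

### A. The Sets Are Small on Average

The definition of $e_j$ gives

$$i(\omega_j-\omega_l)\langle v_j,v_l\rangle=\langle e_j,v_l\rangle+\langle v_j,e_l\rangle-\mathcal E(v_j,v_l).$$

In particular $\mathcal E(v_j,v_j)\le2$. By the Montgomery–Vaughan inequality [23], the matrix with entries $1/(\omega_j-\omega_l)$ and zero diagonal has norm at most $\pi$. Apply it coordinatewise to each of the three terms on the right, writing $\mathcal E$ as a sum of squares by (14). This yields, for all complex $a_j$,

$$\Big\|\sum_ja_jv_j\Big\|^2\le(1+4\pi)\sum_j|a_j|^2\le14\sum_j|a_j|^2 .$$

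Equivalently, for the orthogonal projection $\Pi$ onto any complex line in $\mathbb C^N$, we have $\sum_x\gamma_x|\Pi\Phi(x)|^2\le14$. If $y\in\mathcal B_x$, the projection of $\Phi(x)$ onto the line through $\Phi(y)$ has squared length at least $\frac34|\Phi(x)|^2$. Summing over the states $y$,

$$\sum_{x:\,\Phi(x)\ne0}\gamma_x|\Phi(x)|^2\,|\mathcal B_x|\le\tfrac43\cdot14\,n\le19n.\tag{16}$$

### B. Many of the Sets Are Large

Run the chain $\Theta_t$ up to time $t_1=1/(8\Omega)$. Let $U_t=\operatorname{diag}(e^{i\omega_jt})$ and $R_t=U_t^{-1}\Phi(\Theta_t)-\Phi(\Theta_0)$. Let $D$ be the sum of the squared lengths of the jumps of $\Phi(\Theta_t)$. By Dynkin's formula, $R_t$ is the sum of

$$-\int_0^tU_{t'}^{-1}\,(e_j(\Theta_{t'}))_{j\le N}\,dt'$$

and a martingale whose total quadratic variation is $D$.

Write $\mathbb E_\gamma=\sum_x\gamma_x\mathbb E_x$. Since $\gamma e^{-tA}\le\gamma$ entrywise, (14) gives $\mathbb E_\gamma D\le t_1\sum_j\mathcal E(v_j,v_j)\le2Nt_1$. The Cauchy–Schwarz and Doob inequalities then give

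$$\mathbb E_\gamma\Big[\sup_{t\le t_1}|R_t|^2+D\Big]\le2Nt_1^2+16Nt_1+2Nt_1\le20Nt_1 .$$

Call $x$ *good* if $\Phi(x)\ne0$ and the same expectation started from $x$ is at most $40t_1|\Phi(x)|^2$. By Markov's inequality, the good states carry at least $N/2$ of the total weight $\sum_x\gamma_x|\Phi(x)|^2$.

From a good state $x$ there is a trajectory with

$$\sup_{t\le t_1}|R_t|^2+D\le5|\Phi(x)|^2/\Omega .$$

Along it, $\Phi(\Theta_t)$ stays within $0.023|\Phi(x)|$ of $U_t\Phi(x)$. Also, $|e^{i\omega_jt}-1|\le1/4$ for $t\le t_1$, and $|e^{i\omega_jt_1}-1|\ge0.124$. The trajectory therefore stays in $\mathcal B_x$, and its image ends at distance at least $0.1|\Phi(x)|$ from $\Phi(x)$.

Erase the loops of this trajectory. What remains joins the same endpoints using fewer than $|\mathcal B_x|$ of the original jumps. By the Cauchy–Schwarz inequality, $0.01|\Phi(x)|^2\le|\mathcal B_x|D$. Hence $|\mathcal B_x|\ge\Omega/500$ for every good $x$. Substituting in (16) proves (15). ∎

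## Appendix C: Proof of Lemma 3

Write $\sigma=\sigma(\omega)$ and $G=(A+i\omega)^{-1}$, so that $\|G\|\le1/\sigma$. By (14), $e^{-tA}$ is a contraction. For every vector $v$, (14) also gives

$$|\alpha Gv|^2\le\mathcal E(Gv,Gv)=2\operatorname{Re}\langle v,Gv\rangle\le2\|v\|^2/\sigma .$$

Since $\sum_x\gamma_xd_x=1$, it gives in the same way

$$|\langle G\mathbf d,v\rangle|^2=|\langle\mathbf d,G^*v\rangle|^2\le\mathcal E(G^*v,G^*v)=2\operatorname{Re}\langle G^*v,v\rangle\le2\|v\|^2/\sigma .$$

Define $a_m(t)=\alpha e^{-tA}G^m\mathbf 1$ and $b_m(t)=\alpha e^{-tA}G^m\mathbf d$. For $m\ge2$, the two estimates applied to $b_m=\alpha G\,(e^{-tA}G^{m-2})\,G\mathbf d$ give $|b_m|\le2\sigma^{1-m}$. This also holds for $m=1$, since $|G\mathbf d|\le A^{-1}\mathbf d=\mathbf 1$ entrywise.

The identity $\mathbf 1=G\mathbf d+i\omega G\mathbf 1$ gives $i\omega a_m=a_{m-1}-b_m$. Starting from $|a_0|\le1$ and using $\omega\ge\sigma$, induction yields $\omega|a_m|\le(2m+1)\sigma^{1-m}$ for $m\ge1$.

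All derivatives of $f$ vanish at zero and at infinity. Integrating by parts $m$ times gives $\hat g(\omega)=\int_0^\infty f^{(m)}(t)e^{-i\omega t}a_m(t)dt$, so

$$\omega|\hat g(\omega)|\le(2m+1)\sigma^{1-m}\|f^{(m)}\|_1.\tag{17}$$

On the disk $|z-t|\le t/2$ we have $\operatorname{Re}(1/z)\ge2/(3t)$. Cauchy's estimate gives

$$|f^{(m)}(t)|\le(2\pi)^{-1/2}\,m!\,(2/t)^{m+3/2}e^{-1/(3t)},$$

and integration gives $\|f^{(m)}\|_1\le2\cdot6^m(m!)^2$.

If $\sigma<6$, take $m=1$ in (17). Otherwise take $m=\lfloor\sqrt{\sigma/6}\rfloor$. Then $6^m(m!)^2\sigma^{-m}\le(m!/m^m)^2\le e^2me^{-2m}$. The right side of (17) is thus at most $C\sigma^2e^{-2\sqrt{\sigma/6}}\le Ce^{-\sqrt\sigma/2}$. ∎

## Appendix D: Proof of Lemma 4

Fix $\lambda\in(0,1)$ with $\lambda^{5/2}=1-\epsilon$. In this appendix constants depend only on $n$ and $\lambda$.

Say that an entire function $a$ is *controlled with degree $k$* if there is a function $H(t)=\sum_{m=0}^kt^mH_m(t)$, where each $H_m$ is the Laplace transform of a finite nonnegative measure on $[0,\infty)$, such that

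$$C^{-1}|a((1-i\eta)t)|\le H(t)\le Ca(t),\qquad t>0,\quad0\le\eta\le\lambda.\tag{18}$$

Nonnegative linear combinations preserve this property with the same constant. The convolution of controlled functions of degrees $k$ and $k'$ is controlled with degree $k+k'+1$. This follows from (8) and the identity

$$(t^me^{-bt})*(t^le^{-b't})=t^{m+l+1}\int_0^1y^m(1-y)^le^{-(yb+(1-y)b')t}dy .$$

We first show that $S$ is controlled, and then apply (7).

### A. One Diagonal Entry Is Controlled

Let $B$ be a principal submatrix of $A$. We claim that $(e^{-tB})_{yy}$ is controlled with degree zero for some state $y$.

A diagonal entry depends only on the communicating class of its state, so we may assume that $B$ is irreducible. By the Perron–Frobenius theorem, $Bv=\kappa v$ with $v>0$ and $\kappa=\kappa(B)\ge0$. Put

$$\tilde B=\operatorname{diag}(v)^{-1}(B-\kappa I)\operatorname{diag}(v).$$

Then $P(t)=e^{-t\tilde B}$ is stochastic, and $(e^{-tB})_{yy}=e^{-\kappa t}P_{yy}(t)$. Choose $y$ with stationary probability $w\ge1/n$. We verify (18) with $H(t)=e^{-\kappa t}$.

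For the right inequality, let $N=2n$ and $h=t/N!$. Let $Z$ count the times among $h,2h,\dots,Nh$ at which the stationary chain is at $y$. Since $\mathbb EZ=Nw\ge2$, we have $\mathbb E[Z(Z-1)]\ge(Nw)^2/2$. So for some pair of these times, the chain is at $y$ at both with probability at least $w^2/2$. Hence $P_{yy}(mh)\ge1/(2n)$ for some $1\le m<N$, and

$$P_{yy}(t)\ge P_{yy}(mh)^{N!/m}\ge(2n)^{-N!}.$$

For the left inequality, let $R=(I+t\tilde B)^{-1}$, which is stochastic. Then $P((1-i\eta)t)=\varphi(R)$, where $\varphi(r)=\exp(-(1-i\eta)(1/r-1))$.

Because the pathway is overdamped, the eigenvalues of $t\tilde B$ lie in the wedge $|\operatorname{Im}z|\le\operatorname{Re}z$. The eigenvalues $r_l$ of $R$ lie in its image $\mathcal K$ under $z\mapsto1/(1+z)$. This image is an intersection of two disks with the corner point 0 removed, so it is convex. On the wedge,

$$\operatorname{Re}((1-i\eta)z)\ge(1-\lambda)|z|/\sqrt2 .$$

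Each derivative of $\varphi$ is $\varphi$ times a polynomial in $1/r=1+z$. Hence $\varphi$ and its first $n-1$ derivatives are bounded by $C$ on $\mathcal K$.

By the Cayley–Hamilton theorem and Newton interpolation at the eigenvalues, counted with multiplicity,

$$\varphi(R)=\sum_m\varphi[r_1,\dots,r_{m+1}]\prod_{l\le m}(R-r_lI),$$

with at most $n$ terms. Each divided difference is at most $\sup_{\mathcal K}|\varphi^{(m)}|/m!$ in modulus, by the Hermite–Genocchi formula. Each factor $R-r_lI$ has maximum absolute row sum at most 2. So the entries of $\varphi(R)$ are bounded by $C$, which proves the claim.

### B. All Entries Are Controlled

We show by induction on the size $k$ of $B$ that every entry of $e^{-tB}$ is controlled with degree $2^k-2$. The case $k=1$ is immediate.

For larger $k$, choose $y$ as above and let $a=(e^{-tB})_{yy}$. Let $B'$ be $B$ with state $y$ deleted. For $x\ne y$, define

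$$\phi_x(t)=\sum_{x'\ne y}(e^{-tB'})_{xx'}\,q_{x'y},\qquad\psi_x(t)=\sum_{x'\ne y}q_{yx'}\,(e^{-tB'})_{x'x}.$$

Splitting a trajectory at its first entrance to $y$ and its last exit from $y$ gives, for $x,x'\ne y$,

$$(e^{-tB})_{xy}=\phi_x*a,\qquad(e^{-tB})_{yx}=a*\psi_x,\qquad(e^{-tB})_{xx'}=(e^{-tB'})_{xx'}+\phi_x*a*\psi_{x'}.$$

The closure properties complete the induction. In particular, $S$ satisfies (18) with degree less than $2^n$.

### C. The Frequency Response

Let $0<t\le t_0$ and $t'=(1-\lambda)t$. Then $t=(1-\vartheta)t'+\vartheta t_0$ for some $\vartheta\in[\lambda t/t_0,1]$. By (18), $(t')^mH_m(t')\le C$ and $(t')^mH_m(t_0)\le CS(t_0)$. Each $H_m$ is log-convex, so $t^mH_m(t)\le CS(t_0)^\vartheta$. Summing over $m$,

$$S(t)\le C\,S(t_0)^{\lambda t/t_0},\qquad0<t\le t_0.\tag{19}$$

Since $S$ is nonincreasing, $S(t)F(t)\le p=e^{-\ell}$. Also $F(t)^\lambda\ge C^{-1}e^{-1/(2t)}$, because $F(t)\sim\sqrt{2t/\pi}\,e^{-1/(2t)}$ as $t\to0$. Therefore

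$$S(t)\le S(t)^\lambda\le Ce^{-\lambda\ell+1/(2t)}.\tag{20}$$

Set $t_0=1/(\lambda\ell)$ and $\kappa=\lambda^2\ell^2/2$, and define the continuous function

$$E(t)=\begin{cases}\kappa t,&t\le t_0,\\ \lambda\ell-1/(2t),&t\ge t_0.\end{cases}$$

Together, (19) and (20) give $S(t)\le Ce^{-\lambda E(t)}$ for all $t>0$. By (18), the same bound holds for $|S((1-i\eta)t)|$ when $0\le\eta\le\lambda$. Let

$$\Psi(t)=\frac1{2t(1+\eta^2)}+\eta\omega t+E(t).$$

Then (7) gives

$$|\hat g(\omega)|\le Ce^{-\lambda\inf\Psi}\int_0^\infty t^{-3/2}e^{-(1-\lambda)/(4t)}dt\le Ce^{-\lambda\inf\Psi}.$$

The function $\Psi$ is nondecreasing for $t\ge t_0$. On $(0,t_0]$ the arithmetic–geometric mean inequality applies, so

$$(\inf\Psi)^2\ge\frac{2(\kappa+\eta\omega)}{1+\eta^2}.$$

Choose $\eta=\lambda\tan\beta$, where $2\beta=\arg(\kappa+i\omega)\in(0,\pi/2)$. Then $\eta\le\lambda$, and the right side is at least

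$$2\lambda(\kappa+\omega\tan\beta)\cos^2\beta=\lambda\big(\kappa+|\kappa+i\omega|\big)\ge\lambda^3\,u(\ell^2/2+i\omega)^2 .$$

Hence $|\hat g(\omega)|\le C\exp(-\lambda^{5/2}u(\ell^2/2+i\omega))$, as required. ∎
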